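# Worst-Case Optimal Error Bounds for Learning Bounded Solutions of Similar Linear Programming Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning systems solve long runs of linear programming (LP) problems that differ only in some of their coefficients. Banerjee and Roy (2015) predict the solutions of such problems with boosting trees, but their bound on the objective error does not tend to zero as the training set grows. We determine the optimal worst-case error for problems whose primal and dual optimal solutions obey known bounds. Suppose that $d$ coefficients vary in bounded intervals, anywhere in the objective function, the right-hand side, or the constraint matrix. Then $N$ stored primal-dual pairs suffice to predict every such solution with objective error and constraint residual $O(\Delta N^{-2/d})$. Here $\Delta$ measures the perturbations at the scale of the solution bounds, and the constant is absolute. This exponent is classical when the optimal value is convex or concave in the varying data. For matrix coefficients it is in general neither, and the usual grid argument gives $N^{-1/d}$. More generally, the exponent is $2/(p+2q)$ when $p$ perturbation directions have rank one or leave the matrix fixed and $q$ directions are arbitrary. The same exponent is attained, with any fixed failure probability, from $N$ solved problems drawn from an arbitrary distribution. Over LP problems of unrestricted size, we prove matching lower bounds for predictors that combine $N$ stored vectors and for learners that see the nominal objective function only through solved problems.

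**Keywords:** Linear programming, multiparametric programming, boosting, regression trees, sample complexity

## 1. Introduction

Many planning tasks are integer linear programming (ILP) problems that must be solved again whenever their data change. The branch-and-bound (BAB) algorithm turns each of them into many LP relaxations, which closely resemble those solved before. Predicting their solutions from a stored model can replace much of this work, provided that the prediction error is under control.

Consider a chemical plant whose production is replanned every hour. Prices enter the objective function, demands enter the right-hand side, and reaction yields enter the constraint matrix. If only prices change, the optimal value is concave in the data. If only demands change, it is convex. Once yields change as well, both properties are lost, and earlier primal and dual solutions may both become infeasible.

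Banerjee and Roy (2015) addressed this general case with the Boost-LP algorithm. Their main result, Theorem 12, bounds the difference $|z^*-z^e|$ between the optimal and estimated objective values of a test problem that is $\xi$-similar to the training problems. The bound contains terms, denoted there by $G_{i,\max}$ and $H_{i,\max}$, that further training does not reduce. As the authors point out, these terms limit the accuracy that the theorem can guarantee.

Our starting point is that changing one coefficient, wherever it lies, changes the primal-dual gap function by a single $2\times2$ determinant. After a change of coordinates, the errors caused by such determinants admit a one-sided bound of second order in the mesh size. This fact takes the place of convexity.

We consider affine families with $p$ *simple* parameters and $q$ arbitrary ones, and write $D=p+2q$. A simple parameter may move one coefficient, one row, one column, or the objective function and right-hand side together. Every cluster of $\xi$-similar problems with $\xi<1$ lies in a family with $q=0$. For test problems whose primal and dual solutions satisfy given bounds, we prove three results.

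- **Every test problem (Theorem 10).** If the family is known, a tree with at most $N$ leaves gives $|z^*-z^e|\le 320\,\Delta N^{-2/D}$, with a constraint residual of the same order. Each leaf is trained by one LP problem. The number of tree lookups per prediction is polynomial in $p$ and $\log N$, and does not depend on the size of the test problem.
- **Random training problems (Theorem 11).** Without knowing the family, $(128\Delta/\epsilon)^{D/2}/\delta$ independent solved problems from the test distribution give error $\epsilon$ with probability $1-\delta$. The distribution is arbitrary, subject to the same solution bounds.
- **Optimality (Theorem 13).** For every $p$, $q$, and $N$, there is a family on which no predictor that combines $N$ stored vectors keeps the sum of the objective error and the residual below $\Delta N^{-2/D}/174$. A matching bound holds for learning from samples. The size of these LP problems grows with $N$.

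No nondegeneracy, uniqueness, or conditioning of bases is assumed. The guarantees are for new predictors, not for Boost-LP itself. The predicted vectors are nonnegative and satisfy the equality constraints up to the stated residual.

## 2. Related Work

Earlier guarantees come from machine learning and from multiparametric programming, while our proofs draw on monotone operator theory. We discuss these three areas in turn.

**Machine learning:** Misra et al. (2022) and Bertsimas and Stellato (2021) collect optimal active sets from samples and bound the probability of meeting a new one. This is effective when few active sets carry most of the probability. Sakaue and Oki (2024) learn low-dimensional projections of LP problems and prove generalization bounds, which do not say how good the best projection is. Ye and Bennouna (2026) learn exact compressions for a fixed feasible region and varying costs, with a failure probability governed by the dimension of the span of the optimizers. Jabbari et al. (2016) predict by optimizing over the convex hull of earlier solutions, as our second algorithm does. Their mistake bound depends on the number of edges of the feasible polytope.

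**Multiparametric programming:** Exact methods, such as that of Gal (1975) for simultaneous changes of costs and right-hand sides, enumerate critical regions. Filippi (2004) interpolates solutions for varying right-hand sides, and Nemesch et al. (2026) give multiplicative approximation schemes for one right-hand-side parameter. When the optimal value is convex or concave in $d$ parameters, the size $\epsilon^{-d/2}$ goes back to the polytope approximations of Dudley (1974) and Bronshtein and Ivanov (1975). It was obtained for parameterized objective functions by Giesen et al. (2012) and Blechschmidt et al. (2015), and we claim no novelty for the exponent in those cases. Derval et al. (2024) compute and refine bounds on the optimal value along one matrix parameter. For $d$ independently varying matrix coefficients, we know of no earlier size-independent guarantee better than the $\epsilon^{-d}$ of a grid.

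**Monotone operators and boosting:** Our change of coordinates adapts the parametrization of Minty (1962), applied here to slopes of primal-dual pairs. The existence of the leaf values follows the minimax argument behind monotone extension theorems (Debrunner and Flor, 1964). Inference extracts weights from a cutting-plane run, as in Nemirovski et al. (2010), and does so in a low-dimensional image of the problem, as in Cox et al. (2015). The final reweighting is that of linear programming boosting (Demiriz et al., 2002). Counting exceptional samples by leaving one out is familiar from scenario optimization (Calafiore and Campi, 2005).

What this paper adds is that the exponent of the convex case survives arbitrary simultaneous changes of individual coefficients, including those of the matrix. It does so both for all test problems and for samples from any distribution.

## 3. Tree-LP and Hull-LP Algorithms

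We first describe the problem families and the predictor variable vector. We then define a tree model, Tree-LP, for a known family, and a second predictor, Hull-LP, that uses only solved problems and the solution bounds. Operation counts refer to exact real arithmetic.

### 3.1 Families of Similar LP Problems

**Definition 1** *A family consists of the problems*

$$LP(\theta):\quad z^*=\min\{c(\theta)^Tx : A(\theta)x=b(\theta),\ x\ge0\},\qquad \theta\in\Theta=[-1,1]^{p+q},$$

*where $(A,b,c)(\theta)=(A_0,b_0,c_0)+\sum_{j=1}^{p+q}\theta_j(A_j,b_j,c_j)$, $A_j\in\Re^{m\times n}$, and $p+q\ge1$.*

The solution bounds are given by a nonempty polytope $X\subseteq\Re^n_{\ge0}$ and a polytope $Y\subseteq\Re^m$ with the origin in its interior. Boxes are the usual choice. We put $Z=X\times Y$.

**Definition 2** *$LP(\theta)$ is admissible if it has a primal optimal solution $x^*\in X$ and a dual optimal solution $y^*$ with $2y^*\in Y$.*

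Other members of the family may be infeasible or unbounded. Let $L_\theta(x,y)=c(\theta)^Tx+y^T(b(\theta)-A(\theta)x)$, and define

$$r_\theta(x)=\max_{y\in Y}y^T(b(\theta)-A(\theta)x),\qquad \overline z_\theta(x)=\max_{y\in Y}L_\theta(x,y),\qquad \underline z_\theta(y)=\min_{x\in X}L_\theta(x,y).$$

Thus $\overline z_\theta(x)=c(\theta)^Tx+r_\theta(x)$. We call $r_\theta(x)\ge0$ the *residual*. For $Y=[-R,R]^m$, it equals $R\|A(\theta)x-b(\theta)\|_1$.

For pairs $\omega=(x,y)$ and $\omega'=(x',y')$, write

$$\Phi_\theta(\omega,\omega')=L_\theta(x,y')-L_\theta(x',y)=\phi_0(\omega,\omega')+\sum_{j=1}^{p+q}\theta_j\phi_j(\omega,\omega'). \tag{1}$$

Here $\phi_j(\omega,\omega')=\ell_j(x,y')-\ell_j(x',y)$ and $\ell_j(x,y)=c_j^Tx+y^T(b_j-A_jx)$. The functions $\Phi_\theta$ and $\phi_j$ are antisymmetric and affine in each argument, and

$$\overline z_\theta(x)-\underline z_\theta(y)=\max_{\omega'\in Z}\Phi_\theta(\omega,\omega'). \tag{2}$$

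**Definition 3** *Parameter $j$ has sensitivity $\Lambda_j>0$ if $|\phi_j|\le2\Lambda_j$ on $Z\times Z$. It is simple with sensitivity $\Lambda_j$ if there is an affine map $s_j:Z\to[-1,1]^2$ such that*

$$\phi_j(\omega,\omega')=\Lambda_j\det\big(s_j(\omega),s_j(\omega')\big).$$

The second condition implies the first. From now on, the parameters $j\le p$ are simple, the remaining $q$ are arbitrary, and

$$\Delta=\sum_{j=1}^{p+q}\Lambda_j,\qquad D=p+2q.$$

**Remark 4** Two kinds of parameter are always simple.

(a) *Rank one.* Suppose that $\ell_j(x,y)=\alpha(x)\beta(y)$ with $\alpha$ and $\beta$ affine. Let $\bar\alpha,\bar\beta>0$ bound $|\alpha|$ on $X$ and $|\beta|$ on $Y$. Take $s_j=(\alpha/\bar\alpha,\beta/\bar\beta)$ and $\Lambda_j=\bar\alpha\bar\beta$. This covers any single coefficient, a column together with its cost, a row together with its right-hand side, and any rank-one change of $A$.

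(b) *Fixed matrix.* Suppose that $A_j=0$, and let $\Lambda_j$ bound $|b_j^Ty-c_j^Tx|$ on $Z$. Take $s_j=(1,(b_j^Ty-c_j^Tx)/\Lambda_j)$.

For example, both parameters of $\min\{x_1:(10+\theta_1)x_1-x_2=10+\theta_2,\ x\ge0\}$ are simple. Its optimal value $(10+\theta_2)/(10+\theta_1)$ is neither convex nor concave.

**Remark 5** With a common threshold $\xi\in(0,1)$, the $\xi$-similarity of Banerjee and Roy (2015) requires $\|a-a'\|_2\le\xi(\|a\|_2+\|a'\|_2)$ for the two objective vectors and for corresponding columns of $[A\ \ b]$. Missing rows are filled with zeros. The triangle inequality gives $\|a-a'\|_2\le2\xi\|a\|_2/(1-\xi)$. Hence the problems that are $\xi$-similar to a reference problem lie in a family with $q=0$ and one parameter for each varying coefficient. For a fixed reference problem and fixed $Z$, this family has $\Delta=O(\xi/(1-\xi))$.

### 3.2 Regression Formulation

Let $S=([-1,1]^2)^p$ and $s(\omega)=(s_1(\omega),\ldots,s_p(\omega))\in S$. For $s,s'\in\Re^{2p}$, define the antisymmetric bilinear form

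$$[s,s']_\theta=\sum_{j\le p}\theta_j\Lambda_j\det(s_j,s_j').$$

Let $Q$ be the rotation of the plane by a right angle. Every nonzero $s_j\in[-1,1]^2$ has a unique representation

$$s_j=\rho_jQ^{o_j}(1,g_j)^T,\qquad \rho_j\in(0,1],\quad o_j\in\{0,1,2,3\},\quad g_j\in(-1,1]. \tag{3}$$

For $s_j=0$, set $\rho_j=o_j=g_j=0$. The predictor variable vector of $(\theta,s)\in\Theta\times S$ is

$$v(\theta,s)=(o_1,\ldots,o_p,\ \theta_1+g_1,\ldots,\theta_p+g_p,\ \theta_{p+1},\ldots,\theta_{p+q}). \tag{4}$$

A simple parameter and its slope $g_j$ thus share one continuous coordinate, and the radius $\rho_j$ is discarded.

### 3.3 Tree Model

Choose positive integers $K_1,\ldots,K_{p+q}$. The tree separates the four values of each $o_j$. For $j\le p$, it cuts the range $[-2,2]$ of $\theta_j+g_j$ into $K_j$ equal intervals. For $j>p$, it cuts $[-1,1]$ into $K_j^2$ equal intervals. Endpoints are assigned by any fixed rule. The number of leaves and the resolution of the tree are

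$$J=\prod_{j\le p}(4K_j)\prod_{j>p}K_j^2,\qquad E=\sum_{j=1}^{p+q}\frac{\Lambda_j}{K_j^2}. \tag{5}$$

Balanced binary splits give depth $O(\log J)$.

We also round test parameters. For every $j$, cut $[-1,1]$ into $K_j^2$ equal intervals, using those of the tree when $j>p$. Let $\hat\theta_j$ be the midpoint of the interval containing $\theta_j$. We call $\hat\theta$ a *grid point*. Since $|\theta_j-\hat\theta_j|\le1/K_j^2$,

$$|\Phi_\theta-\Phi_{\hat\theta}|\le2E\quad\text{on }Z\times Z. \tag{6}$$

A leaf $k$ determines the midpoints $\hat\theta_j$ for $j>p$, and hence the function $\Psi_k=\phi_0+\sum_{j>p}\hat\theta_j\phi_j$. Let $C_k$ be the set of pairs $(\theta,s)$ such that $\theta$ is a grid point, $s\in S$, and $v(\theta,s)$ falls in leaf $k$. Put $P=\prod_{j\le p}[-\Lambda_j,\Lambda_j]^2$. The leaf stores $\omega_k=(x_k,y_k)\in Z$, $f_k\in P$, and $\eta_k\in\Re$ satisfying

$$\Psi_k(\omega_k,\omega')\le\eta_k+f_k^Ts(\omega')\qquad\text{for all }\omega'\in Z, \tag{7}$$

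$$\eta_k+f_k^Ts+[s(\omega_k),s]_\theta\le2E\qquad\text{for all }(\theta,s)\in C_k. \tag{8}$$

Lemma 8 shows that such values exist. Finding them is an LP problem, for the following reasons.

Condition (7) is affine in $\omega'$, with coefficients affine in the unknowns. LP duality expresses it by $m+n+1$ linear constraints and one nonnegative multiplier for each inequality defining $Z$.

In (8), $C_k$ is a product over $j\le p$, and the left side is $\eta_k$ plus one term for each $j$. Fix one of the $K_j^2$ values of $\theta_j$. The $j$-th term is then linear in $s_j$, and the closure of the set of allowed $s_j$ is empty or a possibly degenerate triangle. Checking the vertices expresses (8) with $p$ auxiliary variables and at most $1+3\sum_{j\le p}K_j^2$ inequalities.

### 3.4 ILP Solution Approach

Bounds imposed by branching can be written as right-hand sides, in which case they count among the simple parameters. Our predictors return a dual vector $y^e$ along with the primal estimate. Every feasible $x\in X$ satisfies

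$$c(\theta)^Tx=L_\theta(x,y^e)\ge\underline z_\theta(y^e).$$

Suppose that $X$ contains the integer feasible points, and let $z_{inc}$ be the incumbent value. Fathoming a node when $\underline z_\theta(y^e)\ge z_{inc}$ then never discards a better solution. By Theorem 10, Tree-LP fathoms in this way every admissible node with $z^*\ge z_{inc}+5E$. We make no claim about the size of the BAB tree.

### 3.5 Overall Algorithms

Let $K=\max_jK_j$ and $\tau=1/(8K^2)$. For $p\ge1$, let

$$W=1+\big\lfloor4p(2p+1)\ln(\sqrt{2p}/\tau)\big\rfloor=O\big(p^2\log(2pK)\big).$$

**Algorithm 1: Tree-LP Learning.** Solve (7) and (8) at every leaf. Also store $s(\omega_k)$ and the numbers $c_j^Tx_k$ for $0\le j\le p+q$.

**Algorithm 2: Tree-LP Inference.** Round $\theta$ to $\hat\theta$, and associate with each leaf the affine function

$$F_k(s)=\eta_k+f_k^Ts+[s(\omega_k),s]_{\hat\theta}.$$

If $p=0$, let $\mathcal K$ consist of the leaf of $\hat\theta$ and go to step 3.

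1. Start with $\mathcal K=\emptyset$ and the ball of radius $\sqrt{2p}$ about the origin of $\Re^{2p}$.
2. Perform $W$ central-cut ellipsoid steps. Let $s^\circ$ denote the current center.
   - If $s^\circ\notin S$, keep a half-space through $s^\circ$ that contains $S$.
   - Otherwise, add the leaf $k$ of $v(\hat\theta,s^\circ)$ to $\mathcal K$. If $F_k$ is constant, go to step 3. If not, keep $\{s:F_k(s)\ge F_k(s^\circ)\}$.
3. Choose a probability vector $\lambda$ on $\mathcal K$ that minimizes
$$\max_{s\in S}\sum_k\lambda_kF_k(s)=\sum_k\lambda_k\eta_k+\Big\|\sum_k\lambda_k\nabla F_k\Big\|_1. \tag{9}$$
4. Return $(x^e,y^e)=\sum_k\lambda_k\omega_k$ and $z^e=c(\theta)^Tx^e$.

Step 3 is an LP problem with $2p+1$ equality constraints, so at most $2p+1$ weights need to be nonzero. The procedure is a form of boosting carried out at inference time. Each leaf is a weak prediction that is good against the current $s^\circ$, and the weighted combination is good against all of $S$.

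**Algorithm 3: Hull-LP.** Let $x^e$ minimize $\overline z_\theta$ over the convex hull of the primal training solutions. Let $y^e$ maximize $\underline z_\theta$ over the convex hull of the dual training solutions. Return these vectors and $z^e=c(\theta)^Tx^e$.

Hull-LP does not use the parametrization. When $Y$ is a box, its primal step needs one row for the weights and one for each varying constraint, since the training solutions already satisfy the others.

## 4. Theoretical Results

The performance guarantees are Theorems 10 and 11. Both rest on Lemma 6, which compares two points in the same leaf, and on Lemma 7, which converts a gap into an error bound. For Tree-LP, Lemma 8 supplies the leaf values and Lemma 9 analyzes the boosting rounds. For Hull-LP, the tree appears only in the proof.

We use two standard facts. The first is the minimax theorem for a function that is affine in each of two arguments ranging over polytopes. The second concerns an ellipsoid in $\Re^d$, $d\ge2$, and a half-space whose boundary passes through its center. One can compute in $O(d^2)$ operations an ellipsoid that contains their intersection and has at most $e^{-1/(2d+2)}$ times the original volume (Grötschel et al., 1988).

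### 4.1 Relations between Predictor Variable Vectors and Duality Gaps

**Lemma 6** *If $v(\theta,s)$ and $v(\theta',s')$ fall in the same leaf, then*

$$[s',s]_\theta+[s,s']_{\theta'}\le4\sum_{j\le p}\Lambda_j/K_j^2\le4E. \tag{10}$$

*If, in addition, $s=s(\omega)$ and $s'=s(\omega')$ with $\omega,\omega'\in Z$, then*

$$\Phi_\theta(\omega',\omega)+\Phi_{\theta'}(\omega,\omega')\le4E. \tag{11}$$

**Proof**

We have $o_j=o_j'$, and rotations preserve determinants. Hence (3) gives $\det(s_j',s_j)=\rho_j\rho_j'(g_j-g_j')$. The left side of (10) therefore equals

$$\sum_{j\le p}\Lambda_j\rho_j\rho_j'(\theta_j-\theta_j')(g_j-g_j').$$

The numbers $\theta_j+g_j$ and $\theta_j'+g_j'$ lie in one interval of length $4/K_j$. From $ab\le(a+b)^2/4$, we get

$$(\theta_j-\theta_j')(g_j-g_j')\le\tfrac14\big((\theta_j+g_j)-(\theta_j'+g_j')\big)^2\le4/K_j^2.$$

Since $0\le\rho_j\rho_j'\le1$, this proves (10).

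In (11), the terms involving $\phi_0$ cancel by antisymmetry. The simple parameters contribute the left side of (10). Each $j>p$ contributes $(\theta_j-\theta_j')\phi_j(\omega',\omega)\le(2/K_j^2)(2\Lambda_j)$. Adding these bounds gives $4E$. ■

The next lemma shows that $\overline z_\theta$ controls both the objective error and the residual.

**Lemma 7** *Let $LP(\theta)$ be admissible and $(x,y)\in Z$. Then $\underline z_\theta(y)\le z^*\le\overline z_\theta(x)$. If $\overline z_\theta(x)\le z^*+\epsilon$, then $|c(\theta)^Tx-z^*|\le\epsilon$ and $r_\theta(x)\le2\epsilon$.*

**Proof**

Since $x^*\in X$ is feasible, $\underline z_\theta(y)\le L_\theta(x^*,y)=z^*$. Dual feasibility, $x\ge0$, and $2y^*\in Y$ give

$$c(\theta)^Tx\ge y^{*T}A(\theta)x=z^*-y^{*T}(b(\theta)-A(\theta)x)\ge z^*-r_\theta(x)/2.$$

Hence $\overline z_\theta(x)\ge z^*+r_\theta(x)/2\ge z^*$. Under the additional hypothesis, it follows that $r_\theta(x)\le2\epsilon$ and $z^*-\epsilon\le c(\theta)^Tx\le\overline z_\theta(x)\le z^*+\epsilon$. ■

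We now use Lemma 6 to show that one stored pair can serve a whole leaf.

**Lemma 8** *Conditions (7) and (8) have a solution at every leaf.*

**Proof**

For $\omega'\in Z$ and $(\theta,s)\in C_k$, consider the following affine function of $(\omega,f)\in Z\times P$:

$$G_{\omega',\theta,s}(\omega,f)=\Psi_k(\omega,\omega')-f^Ts(\omega')+f^Ts+[s(\omega),s]_\theta.$$

It suffices to find a point $(\omega_k,f_k)$ at which all these functions are at most $2E$. Indeed, $\eta_k=\max_{\omega'\in Z}\{\Psi_k(\omega_k,\omega')-f_k^Ts(\omega')\}$ then satisfies both conditions. If $C_k$ is empty, any point works.

By compactness of $Z\times P$, it suffices to treat finitely many functions $G_i$, indexed by triples $(\omega^i,\theta^i,s^i)$. By the minimax theorem, it then suffices to find, for each probability vector $\mu$, a point with $\sum_i\mu_iG_i(\omega,f)\le2E$.

Take $\omega=\sum_i\mu_i\omega^i$, and define $f$ by

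$$f^Ta=\sum_i\mu_i[a,s^i]_{\theta^i}\qquad\text{for all }a\in\Re^{2p}.$$

Both entries of the $j$-th block of $f$ have absolute value at most $\Lambda_j$, so $f\in P$. By affinity and antisymmetry, $\sum_i\mu_i\Psi_k(\omega,\omega^i)=\Psi_k(\omega,\omega)=0$. Since $s(\cdot)$ is affine,

$$\sum_i\mu_if^Ts(\omega^i)=f^Ts(\omega)=\sum_i\mu_i[s(\omega),s^i]_{\theta^i}.$$

Thus the second and fourth terms of $G_i$ cancel on averaging. What remains is

$$\sum_i\mu_iG_i(\omega,f)=\sum_l\mu_lf^Ts^l=\frac12\sum_{i,l}\mu_i\mu_l\big([s^l,s^i]_{\theta^i}+[s^i,s^l]_{\theta^l}\big).$$

This is at most $2E$ by (10). ■

### 4.2 Performance Bounds

We first show that the few leaves visited during inference are enough.

**Lemma 9** *The minimum of (9) is at most $3E$.*

**Proof**

By (8), a leaf $k$ found at a center $s^\circ$ satisfies $F_k(s^\circ)\le2E$. This settles the cases in which $p=0$ or a constant $F_k$ is found.

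Otherwise, all $W$ steps are performed. The set $\mathcal K$ is nonempty because the first center lies in $S$. By the minimax theorem, the minimum of (9) equals $\max_{s\in S}\min_{k\in\mathcal K}F_k(s)$. Let $s^*$ attain this maximum.

The initial ball lies in $\sqrt{2p}\,S$. By the choice of $W$, the last ellipsoid has volume less than $\tau^{2p}\operatorname{vol}(S)$. It therefore misses some point $s'$ of the cube $(1-\tau)s^*+\tau S\subseteq S$. Since $s'$ lies in the initial ball, it violates one of the retained half-spaces. That half-space does not contain $S$, so it came from a leaf $k\in\mathcal K$. Hence $F_k(s')<2E$.

Both entries of the $j$-th block of $\nabla F_k$ have absolute value at most $2\Lambda_j$, and $\|s^*-s'\|_\infty\le2\tau$. Therefore,

$$F_k(s^*)\le F_k(s')+8\tau\sum_{j\le p}\Lambda_j\le3E.\qquad ■$$

These lemmas give the guarantee for every test problem.

**Theorem 10** *Consider a family with $p$ simple and $q$ arbitrary parameters, and let $J$ and $E$ be as in (5). Tree-LP is trained by solving $J$ LP problems. For every $\theta\in\Theta$, it makes at most $W$ lookups (one if $p=0$), solves one LP problem with $2p+1$ equality constraints, and returns $(x^e,y^e)\in Z$ with*

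$$\overline z_\theta(x^e)-\underline z_\theta(y^e)\le5E.$$

*If $LP(\theta)$ is admissible, then $|z^*-z^e|\le5E$ and $r_\theta(x^e)\le10E$.*

*For every $N\ge1$, there is a model with at most $N$ stored pairs such that every admissible test problem satisfies*

$$|z^*-z^e|\le320\,\Delta N^{-2/D},\qquad r_\theta(x^e)\le640\,\Delta N^{-2/D}. \tag{12}$$

**Proof**

Every leaf $k\in\mathcal K$ has the midpoints $\hat\theta_j$, $j>p$, of the test problem. Thus (1) and (7) give, for all $\omega'\in Z$,

$$\Phi_{\hat\theta}(\omega_k,\omega')=\Psi_k(\omega_k,\omega')+[s(\omega_k),s(\omega')]_{\hat\theta}\le F_k(s(\omega')).$$

Average with the weights $\lambda_k$ and apply Lemma 9. This yields $\Phi_{\hat\theta}((x^e,y^e),\omega')\le3E$ for all $\omega'\in Z$. By (6) and (2), the gap at $\theta$ is at most $5E$. For an admissible problem, Lemma 7 first gives $\overline z_\theta(x^e)\le z^*+5E$ and then the two error bounds.

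If $N\ge4^D$, take every $K_j$ equal to $K=\lfloor N^{1/D}/4\rfloor\ge N^{1/D}/8$. Then $J=4^pK^D\le N$ and $5E=5\Delta/K^2\le320\Delta N^{-2/D}$.

If $N<4^D$, store a single saddle point of the Lagrangian at $\theta=0$ over $Z$, and always return it. By (1) and (2), its gap at any $\theta$ is at most $2\Delta\le32\Delta N^{-2/D}$. Lemma 7 again gives (12). ■

By Remark 5, (12) applies to the admissible problems of any $\xi$-similar cluster, with $D$ equal to the number of varying coefficients. The error tends to zero at fixed $\xi$, and the nominal data $(A_0,b_0,c_0)$ enter only through admissibility. Computing $z^e$ involves no vector of length $m$ or $n$. A parameter of negligible sensitivity can be treated as arbitrary with $K_j=1$, so that it adds $\Lambda_j$ to $E$ and nothing to $J$.

We next turn to observed training problems. The relaxations within one BAB tree are strongly dependent, so we allow each observation to be a whole batch of problems.

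**Theorem 11** *Let $B_1,\ldots,B_{N+1}$ be independent, identically distributed finite batches of admissible problems from the family. Each problem is recorded with an optimal pair as in Definition 2. Train Hull-LP on $B_1,\ldots,B_N$, and fix any $K_1,\ldots,K_{p+q}$. With probability at least $1-J/(N+1)$ over all the batches, every problem in $B_{N+1}$ satisfies*

$$\overline z_\theta(x^e)\le z^*+2E,\qquad |z^*-z^e|\le2E,\qquad r_\theta(x^e)\le4E. \tag{13}$$

*The same probability bound holds for the event that every problem in $B_{N+1}$ satisfies $\underline z_\theta(y^e)\ge z^*-2E$.*

*In particular, for $0<\epsilon\le2\Delta$ and $0<\delta<1$, objective error at most $\epsilon$ and residual at most $2\epsilon$ hold throughout $B_{N+1}$ with probability at least $1-\delta$ whenever*

$$N\ge\frac1\delta\Big(\frac{128\Delta}{\epsilon}\Big)^{D/2}.$$

**Proof**

Fix all $N+1$ batches. Call $B_k$ *exceptional* if it contains a problem $LP(\theta^k)$, with value $z_k^*$, for which the minimum of $\overline z_{\theta^k}$ over the convex hull of the primal solutions in the other batches exceeds $z_k^*+2E$. A minimum over an empty set is $+\infty$. We show that at most $J$ batches are exceptional.

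Choose one such problem in each exceptional batch, and let $x_k^*$ be its recorded solution. By the minimax theorem, there is $y_k'\in Y$ such that

$$L_{\theta^k}(x,y_k')>z_k^*+2E$$

for every primal solution $x$ in the other batches. Put $\omega^k=(x_k^*,y_k')\in Z$.

Since $x_k^*$ is feasible for $LP(\theta^k)$, we have $L_{\theta^k}(x_k^*,y)=z_k^*$ for every $y$. For distinct exceptional indices $i$ and $k$, it follows that

$$\Phi_{\theta^k}(\omega^i,\omega^k)=L_{\theta^k}(x_i^*,y_k')-z_k^*>2E.$$

The same holds with $i$ and $k$ exchanged, and the sum of the two quantities exceeds $4E$. By (11), the vectors $v(\theta^k,s(\omega^k))$ fall in distinct leaves. Hence at most $J$ batches are exceptional.

By symmetry, $B_{N+1}$ is exceptional with probability at most $J/(N+1)$. Lemma 7 completes the proof of (13).

For the dual statement, define exceptional batches in the corresponding way. The minimax theorem gives $x_k'\in X$ with $L_{\theta^k}(x_k',y)<z_k^*-2E$ for every dual solution $y$ in the other batches. Put $\omega^k=(x_k',y_k^*)\in Z$. Dual feasibility gives $L_{\theta^k}(x_i',y_k^*)\ge z_k^*$. Thus $\Phi_{\theta^k}(\omega^i,\omega^k)>2E$ again, and the same count applies.

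Finally, take every $K_j$ equal to $K=\lceil\sqrt{2\Delta/\epsilon}\,\rceil\le2\sqrt{2\Delta/\epsilon}$. Then $2E\le\epsilon$ and $J\le(4K)^D\le(128\Delta/\epsilon)^{D/2}$. ■

The failure probability does not depend on the number of problems in a batch. Since Hull-LP does not use the parametrization, the guarantee holds for the most favorable one. If the problems form several known clusters, the theorem applies to each and the failure probabilities add.

## 5. Lower Bounds

We now show that both guarantees are optimal up to an absolute factor in the error. Define

$$\operatorname{dist}(\theta,\theta')=\sum_{j\le p}(\theta_j-\theta_j')^2+\sum_{j>p}|\theta_j-\theta_j'|.$$

**Lemma 12** *Let $M\ge2$ and $\gamma=DM^{-2/D}/(4e)$. There are $\theta^1,\ldots,\theta^M\in\Theta$ with $\operatorname{dist}(\theta^i,\theta^k)\ge2\gamma$ whenever $i\ne k$.*

**Proof**

Put $\beta=D/(4\gamma)$. For any $\theta'$, the set $\{\theta:\operatorname{dist}(\theta,\theta')<2\gamma\}$ has volume at most

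$$e^{2\beta\gamma}\int e^{-\beta\operatorname{dist}(\theta,\theta')}\,d\theta=e^{D/2}(\pi/\beta)^{p/2}(2/\beta)^q\le2^{p+q}(e/\beta)^{D/2}=\frac{\operatorname{vol}(\Theta)}M.$$

Fewer than $M$ such sets cannot cover $\Theta$, so the points can be chosen one at a time. ■

**Theorem 13** *Fix $p,q\ge0$ with $D\ge1$, an integer $M\ge2$, and $\xi\in(0,1)$. Put $\Delta=4D$ and $\gamma=\Delta M^{-2/D}/(16e)$. There are families indexed by $\sigma\in\{0,1\}^M$ that differ only in $c_0$, have $p+q$ parameters, and have total sensitivity $\Delta$. Each of the first $p$ parameters moves a single coefficient. All the problems are admissible and pairwise $\xi$-similar, and the following statements hold at the points of Lemma 12.*

*(i) Let $\sigma=0$, and let $V$ be any linear subspace of $\Re^n$. At most $\dim V$ of the problems $LP(\theta^k)$ have a nonnegative $x\in V$ with $\overline z_{\theta^k}(x)<z^*+\gamma$.*

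*(ii) Suppose that a deterministic predictor has access to $c_0$ only through a stored string of fewer than $M$ bits. Then $|z^*-z^e|\ge\gamma$ for some $\sigma$ and some $\theta^k$.*

*(iii) Suppose that a learner has access to $c_0$ only through the optimal pairs and values of $N\ge M-1$ independent training problems. Then there are a family and a distribution of solved problems for which a test problem from the same distribution satisfies*

$$\Pr(|z^*-z^e|\ge\gamma)\ge\frac{M-1}{2e(N+1)}.$$

**Proof**

*Construction.* Let $\kappa\ge\gamma$ be large. The solution vector consists of nonnegative variables $x_i$ for $i\le M$, $t_j$ for $j\le p$, and $t_{ij}^\pm$ for $i\le M$ and $j>p$. The problem is

$$\begin{aligned}
\min\quad&\sum_i\Big(\kappa+2\gamma\sigma_i+\sum_{j\le p}(\theta^i_j)^2\Big)x_i-2\sum_{j\le p}\theta_jt_j+\kappa\sum_i\sum_{j>p}(t_{ij}^++t_{ij}^-)\\
\text{s. t.}\quad&\kappa\sum_ix_i=\kappa,\\
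&t_j-\sum_i(1+\theta^i_j)x_i=0\qquad(j\le p),\\
&(\theta_j-\theta^i_j)x_i-\kappa t_{ij}^++\kappa t_{ij}^-=0\qquad(i\le M,\ j>p).
\end{aligned}$$

Denote the multipliers of the three groups of rows by $y_0$, $y_j$, and $y_{ij}$. Let $X$ be the set on which all variables lie in $[0,2]$ and $\sum_ix_i\le1$. Let $Y=[-4,4]^m$.

For $j\le p$, Remark 4(b) allows $\Lambda_j=4$. For $j>p$, we have $|\ell_j|=|\sum_iy_{ij}x_i|\le4$, so $\Lambda_j=8$ is a valid sensitivity. The total is $4D$.

The vectors that vary are $c$ and the columns of the $x_i$. Each has norm at least $\kappa$ and varies by an amount independent of $\kappa$. Hence the problems are pairwise $\xi$-similar for large $\kappa$.

*Optimal solutions.* Put $h(\theta)=\kappa-\sum_{j\le p}(2\theta_j+\theta_j^2)$. We claim that

$$z^*=h(\theta)+\min_i\{\operatorname{dist}(\theta,\theta^i)+2\gamma\sigma_i\}. \tag{14}$$

Let $z$ denote the right side, and let $i$ attain the minimum. Set $x_i=1$ and $t_j=1+\theta_j^i$. Let $t_{ij}^\pm$ be the positive and negative parts of $(\theta_j-\theta^i_j)/\kappa$, and set the other variables to zero. This point is feasible and has cost $z$.

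For the dual, take $y_0=z/\kappa$, $y_j=-2\theta_j$, and $y_{lj}=-\operatorname{sign}(\theta_j-\theta_j^l)$. The reduced cost of $t_j$ is zero, and that of $t_{lj}^\pm$ is $\kappa(1\pm y_{lj})\ge0$. The reduced cost of $x_l$ is

$$h(\theta)+\operatorname{dist}(\theta,\theta^l)+2\gamma\sigma_l-z\ge0. \tag{15}$$

The dual objective is $\kappa y_0=z$, which proves (14). For large $\kappa$, this pair satisfies Definition 2 for all $\theta$ and $\sigma$.

At $\theta=\theta^k$, Lemma 12 shows that $i=k$ attains the minimum. Thus

$$z^*=h(\theta^k)+2\gamma\sigma_k, \tag{16}$$

and the optimal pair with $i=k$ depends on $\sigma$ only through $\sigma_k$.

*Part (i).* Let $y^*$ be the dual solution above at $\theta^k$. Changing its entry $y_0^*$ by $\pm2$ keeps it in $Y$. We evaluate $L_{\theta^k}$ at these two points and use (15). For every nonnegative solution vector $x$, this gives

$$\overline z_{\theta^k}(x)-z^*\ge2\gamma\sum_{i\ne k}x_i+2\kappa\Big|1-\sum_ix_i\Big|.$$

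If the left side is less than $\gamma$, then $\sum_{i\ne k}x_i+|1-\sum_ix_i|<1/2$. Consequently,

$$x_k>\tfrac12>\sum_{i\ne k}x_i.$$

Choose one such vector in $V$ for each index $k$ that has one, and restrict the vectors to the coordinates with those indices. They form a strictly diagonally dominant square matrix. They are therefore linearly independent, and their number is at most $\dim V$.

*Part (ii).* There are fewer than $2^M$ strings of fewer than $M$ bits, so two different vectors $\sigma$ share a string. By (16), their optimal values differ by $2\gamma$ at some $\theta^k$. The common prediction errs by at least $\gamma$ for one of them.

*Part (iii).* Give probability $1/(N+1)$ to each of $\theta^1,\ldots,\theta^{M-1}$, and the remainder to $\theta^M$. Record the optimal pairs described above, and draw $\sigma$ uniformly. The test point is some $\theta^k$ with $k<M$ that is absent from the training set with probability

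$$\frac{M-1}{N+1}\Big(1-\frac1{N+1}\Big)^N\ge\frac{M-1}{e(N+1)}.$$

In that event, $\sigma_k$ is independent of everything the learner has seen. By (16), the error is then at least $\gamma$ with probability at least $1/2$. The stated bound thus holds on average over $\sigma$, and hence for some $\sigma$. ■

Taking $M=N+1$ in part (i) gives $\gamma\ge\Delta N^{-2/D}/(64e)>\Delta N^{-2/D}/174$. This matches (12), even against predictors that know the entire family and spend unlimited time combining their $N$ stored vectors. Scaling $c$ and $Y$ gives any other value of $\Delta$.

Part (iii) matches the dependence of Theorem 11 on both $\epsilon$ and $\delta$. The primal step of Hull-LP belongs to the class of learners in part (iii), because

$$c(\theta)^Tx_k^*=z_k^*+\sum_j(\theta_j-\theta_j^k)c_j^Tx_k^*$$

can be computed without $c_0$.

## 6. Conclusions

For affine families of LP problems with bounded primal and dual solutions, the best worst-case error obtainable by combining $N$ stored vectors has order $\Delta N^{-2/(p+2q)}$, with absolute constants. An individual matrix coefficient is therefore no more expensive to learn than a cost coefficient. Tree-LP attains this rate on every admissible problem with few lookups. Hull-LP attains the same exponent from solved problems under any distribution.

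The required model size is exponential in $D$, and Theorem 13 shows that this is unavoidable in the worst case. The results are thus most useful when few parameters account for most of the sensitivity, and we have not evaluated the algorithms experimentally. Our lower bound for an arbitrary parameter uses a perturbation whose rank grows with $N$. We leave open the exact exponent for perturbations of a fixed rank greater than one.
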